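# Robust Interactive Learning with an Additive Cost for the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning with class-conditional queries, in which the learner asks for an example of a given label within a given set. For a class of Natarajan dimension $d$ with $k$ labels and noise rate $\eta$, Balcan and Hanneke gave bounds that differ by a factor of $k$ and by logarithmic factors. We show that for $8\epsilon\le\eta\le1/2$ the worst-case query complexity is of order
$$\Big(d+\log\frac1\delta\Big)\frac{\eta^2}{\epsilon^2}+d\log\frac1\epsilon+k,$$
up to an additive term $d\,\mathrm{polylog}(\min\{d,k\})$. The number of labels is therefore an additive cost, and for every fixed $k$ the bounds match up to constant factors. Our algorithm does not need to know the noise rate.

## 1 Introduction

An annotator who is shown a screen of images can often point to one of a requested kind much faster than she can label them all. Balcan and Hanneke (2012) modeled this interaction by *class-conditional queries* and studied its power under noise. Their main theorem says that, for a constant number $k$ of labels, $\tilde\Theta(d\eta^2/\epsilon^2)$ queries are needed to reach excess error $\epsilon$. In more detail, they prove a lower bound of $\Omega(d\eta^2/\epsilon^2)$ and an upper bound of
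$$O\Big(kd\frac{(\eta+\epsilon)^2}{\epsilon^2}\log\frac{k}{\epsilon\delta}+kd\log\frac{d\log(k/\epsilon)}{\delta}\log\frac1\epsilon\Big).$$
They lose one more logarithm when $\eta$ is unknown.

The factor $k$ arises because finding one mistake of a classifier may take one query per label. In the first term this is easily avoided by reordering the queries. The term $kd$ is the real obstacle, and it appears even without noise. The Halving algorithm changes its classifier after every mistake, so the search through the labels starts again each time.

Later work has not, to our knowledge, removed this obstacle. Beygelzimer et al. (2016) combine related search queries with label requests. Bressan et al. (2022) give upper and lower bounds for noiseless exact learning with a margin, and their bounds are multiplicative in $k$. For binary labels, Hanneke (2025) attains the leading term $(d+\log\frac1\delta)\eta^2/\epsilon^2$ with label requests alone, but the remaining term can then be as large as $d/\epsilon$.

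In passive learning, the optimal binary sample complexity is due to Mathiasen, Qian and Zhivotovskiy (2026). Multiclass rates are given up to logarithmic factors by Cohen et al. (2025), Pabbaraju (2026) and Li et al. (2026). Combining these learners with the weighted majority algorithm gives our upper bound when $k=2$ and $\eta$ is known. In general it still leaves the product $kd$.

**Our Results.**

1. All labels of a pool can be recovered with $O(k+\log|H|+M+\log\frac1\delta)$ queries. Here $H$ is any finite set of labelings and $M$ is the number of mistakes of its best member (Theorem 7). The Halving-based bound is $O(k\log|H|)$ even when $M=0$.
2. We deduce an agnostic upper bound that is additive in $k$. Its leading term is optimal up to a universal constant for every class with $d\ge2$, and adapting to $\eta$ costs only a constant factor.
3. Each of the three terms displayed in the abstract is necessary. The term $d\log\frac1\epsilon$ needs a new hard class, because a single answer can carry many bits.

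For example, when $d=k$, $\eta=O(\epsilon)$ and $\delta$ is constant, the bound drops from $\tilde O(k^2)$ to $O(k\log(k/\epsilon))$. We count only queries, and place no limit on computation or on the finite number of unlabeled examples used.

## 2 Formal Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. The pairs $(x_1,y_1),(x_2,y_2),\dots$ are i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal Y$, and the learner sees the $x_i$. A *query* $(S,\ell)$ consists of a finite set of indices and a label. The oracle returns some $i\in S$ with $y_i=\ell$, or "none" if there is no such index. Its choice may depend on all the labels and on the whole past, but not on the learner's future coin tosses.

Fix a class $\mathbb C$ of classifiers and let $\mathrm{err}(h)=P(h(x)\ne y)$. We assume that some $h^*\in\mathbb C$ has minimal error, and we make the usual measurability assumptions.

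The *Natarajan dimension* $d\ge1$ is the largest number of points $a_j$, with labels $b_j\neq c_j$, on which $\mathbb C$ realizes every choice between $b_j$ and $c_j$. The *graph dimension* $v$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, $h\in\mathbb C$. It satisfies $d\le v\le7d\ln k$ (Ben-David et al., 1995).

**Definition.** $\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)$ is the least $q$ for which some algorithm has the following property. For every $P$ with $\mathrm{err}(h^*)\le\eta$ and every oracle, with probability at least $1-\delta$ it makes at most $q$ queries and returns a classifier of error at most $\mathrm{err}(h^*)+\epsilon$.

Throughout, $\epsilon\le1/16$, $\delta\le1/8$, $L=\ln(1/\delta)$ and $\kappa=\log_2k$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only universal constants, and $C$ denotes a large enough universal constant.

## 3 The General Agnostic Case

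Define
$$\Psi=(d+L)\Big(1+\frac{\eta^2}{\epsilon^2}\Big)+d\ln\frac1\epsilon+k .$$

**Theorem 1.**

*(a) For every class $\mathbb C$ of Natarajan dimension $d$ and every $\eta\in[0,1]$,*
$$\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)\lesssim\Psi+d\ln^{13}(2\min\{d,k\}),\tag{1}$$
$$\mathrm{QC}(\epsilon,\delta,\mathbb C,\eta)\lesssim(v+L)\Big(1+\frac{\eta^2}{\epsilon^2}\Big)+d\ln\frac k\epsilon+k.\tag{2}$$
*The algorithms are not given $\eta$, and the one for (2) outputs a member of $\mathbb C$.*

*(b) Let $d\ge2$ and $8\epsilon\le\eta\le1/2$. Every class of Natarajan dimension $d$ has $\mathrm{QC}\gtrsim(d+L)\eta^2/\epsilon^2$. Some class with $k$ labels and Natarajan dimension at most $d$ has $\mathrm{QC}\gtrsim\Psi$.*

In the range of part (b), the worst-case query complexity is therefore $\Theta(\Psi)$ under any one of these conditions:

- $k$ or $d$ is bounded;
- $d\le k/\ln^{13}(2k)$;
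- $\eta^2/\epsilon^2+\ln(1/\epsilon)\ge\ln^{13}(2\min\{d,k\})$.

In the remaining cases, (2) determines it within a factor $O(\log k)$.

### 3.1 Proof of the Lower Bound

Part (b) follows from the next three lemmas, by choosing the class that gives the largest bound. In each proof we stop the algorithm after $q=\mathrm{QC}$ queries. The oracle scans $S$ in increasing order and returns the first index with the requested label.

The first lemma follows the reduction of Balcan and Hanneke, with the hard distributions of Kääriäinen (2006) and Beygelzimer et al. (2009). We also track the dependence on $\delta$.

**Lemma 2.** *If $d\ge2$ and $8\epsilon\le\eta\le1/2$, every class of Natarajan dimension $d$ has $q\gtrsim(d+L)\eta^2/\epsilon^2$.*

*Proof.* Take shattered points $a_0,\dots,a_m$ with $1\le m\le d-1$, and put $\gamma=2\epsilon/\eta\le1/4$. Give $a_0$ mass $1-2\eta$ and label $b_0$. For $\sigma\in\{\pm1\}^m$, give each other $a_j$ mass $2\eta/m$, and label it $b_j$ with probability $1/2+\sigma_j\gamma$ and $c_j$ otherwise. Then $\mathrm{err}(h^*)\le\eta$. Missing the likelier label at $a_j$ costs excess error at least $8\epsilon/m$. So the output yields an estimate of $\sigma$ that, on success, has at most $m/8$ wrong signs.

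Let the oracle inspect a label only when the scan reaches it, it could equal $\ell$, and it is not yet known. Each inspection ends the scan with probability at least $1/4$. Hence there are at most $4q$ inspections in expectation.

Let $T_\sigma$ be the law of the transcript, which consists of the unlabeled data, the coins and the inspected labels. Let $T_0$ be its law when $\gamma=0$. The chain rule gives $\mathrm{KL}(T_\sigma\|T_0)\le16q\gamma^2$, and for $m=1$ it gives $\mathrm{KL}(T_{+}\|T_{-})\le88q\gamma^2$.

For $m=1$, the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-88q\gamma^2}$, so $q\gtrsim L/\gamma^2$.

For $m=d-1$ and uniform $\sigma$, the expected fraction of wrong signs is at most $1/8+\delta\le1/4$. Fano's inequality in each coordinate and concavity of entropy show that the mutual information between $\sigma$ and the transcript is at least $m/8$ nats. It is also at most $16q\gamma^2$. Hence $q\gtrsim d/\gamma^2$. ∎

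**Lemma 3.** *The class of all $k$ classifiers on a single point has $q\ge3k/8$, even without noise.*

*Proof.* Choose the label uniformly and fix the learner's coins. Along the path on which every answer is "none", the learner tests at most $q$ labels and outputs one. It fails for all other labels, so $7/8\le(q+1)/k$. ∎

For the last term, a product of threshold classes does not suffice. Indeed, $d$ thresholds on $N$ points each can be found with $N+d$ queries by sweeping all the factors together. We instead use a class in which every undetermined label stays nearly balanced.

**Lemma 4.** *For $d\ge2$, some binary class of VC dimension at most $d$ has $q\gtrsim d\ln(1/\epsilon)$, even without noise.*

*Proof.* Let $r=\lfloor(d+1)/3\rfloor$ and $J=\lceil\log_2(1/\epsilon)\rceil-3$. Give $\mathcal X=\mathbb F_2^r\times\mathbb F_2^J$ the uniform distribution. For $c=(c_1,\dots,c_J)\in(\mathbb F_2^r)^J$, say that the point $(a,b)$ *exits* at the first level $j$ with $\langle a,c_j\rangle\ne b_j$, or at level $J+1$ if there is none. Let $h_c(a,b)$ be the parity of the exit level.

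*The VC dimension is less than $3r$.* Suppose $3r$ points are shattered. None has $a=0$, since such a point has a constant label. Define the rank of a set of points as the rank of their vectors $a$. Among the shattered points, take a minimal nonempty subset $T$ with $|T|\ge3\operatorname{rank}T$. Minimality gives
$$|T\setminus T'|\ge3(\operatorname{rank}T-\operatorname{rank}T')\quad\text{for all }T'\subseteq T.$$
By the base packing theorem of Edmonds (1965), this condition means that $T$ contains three disjoint bases $A,A',B$.

Let $j^*$ be the first level $j$ at which the system $\{\langle a,u\rangle=b_j:(a,b)\in T\}$ has no solution $u$, or $J+1$ if there is none. If $j^*\le J$, the equations of $B$ at level $j^*$ determine $\langle a,u\rangle$ on all of $T$. They therefore force the equation of some fixed $x\in T\setminus B$ to fail. By symmetry we may assume $x\notin A$.

Label $A$ with the parity of $j^*$. Label $B$, and $x$ if it is defined, with the other parity. Suppose $h_c$ realizes these labels.

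We show by induction that no point of $T$ exits at a level $j<j^*$. One of $A,B$ has labels that forbid an exit at $j$, so $c_j$ satisfies the equations of that basis. The system at level $j$ is solvable, so $c_j$ satisfies all of it.

If $j^*=J+1$, this contradicts the labels of $B$. Otherwise no point of $B$ exits at $j^*$, so $x$ does, which contradicts its label.

*The learner must identify $c$.* Suppose $c$ and $c'$ first differ at level $j$. With probability $2^{-j}$, a random point reaches level $j$ and has $\langle a,c_j\rangle\ne\langle a,c'_j\rangle$. It then exits at $j$ under exactly one of $c,c'$. Under the other it exits at $j+1$ with probability at least $1/2$. Thus $P(h_c\ne h_{c'})\ge2^{-J-1}>2\epsilon$.

*A query reveals few bits.* Draw $c$ uniformly. To evaluate a scanned point $(a,b)$, the oracle reveals $\langle a,c_1\rangle,\langle a,c_2\rangle,\dots$ up to the exit level. Let $K_j$ be the span of the vectors $a$ revealed so far at level $j$. Then $K_1\supseteq\dots\supseteq K_J$ at all times. Given the transcript, $c$ is uniform on an affine space of codimension $t=\sum_j\dim K_j$.

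Suppose the evaluation of a point first needs a new bit at level $j$. Then $a\notin K_i$ for all $i\ge j$, so its bits from level $j$ on are independent and fair. The evaluation reveals at most two new bits in expectation, and each label has probability at least $1/4$. A scan therefore meets at most four such points in expectation, and at the end $\mathbb Et\le8q$.

When $t<rJ$, the conditional probability of success is at most $1/2$. Markov's inequality gives $7/8\le1/2+4q/(rJ)$, so $q\ge3rJ/32$. ∎

### 3.2 Upper Bound

As in the work of Balcan and Hanneke, a first phase finds a rough classifier, and a second phase uses it to label a large sample. The main change is in the first phase. We take $a=d+L$ to prove (1) and $a=v+L$ to prove (2).

> **Algorithm 1: Agnostic Learning**
> 1. Let $D=7d\ln(k/\epsilon)+L$ and $n_1=\lceil\sqrt{aD}/\epsilon\rceil$. Run Phase 1 on the first $n_1$ examples, with $H$ the set of their labelings by $\mathbb C$.
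> 2. Let $f\in\mathbb C$ make the fewest mistakes on this sample, say $M$. Set $\beta=\min\{1,(2M+CD)/n_1\}$.
> 3. Run Phase 2 with $f$ on $n_2$ fresh examples, where $n_2$ is given by Lemma 8.
> 4. Return the output of the learner of Lemma 8.

We first describe the subroutines of Phase 1. Fix a pool $[n]$ with arbitrary labels, and let $I_\ell=\{i:y_i=\ell\}$. Let $H\subseteq\mathcal Y^n$ be nonempty, and let $M$ be the smallest number of mistakes of a member of $H$.

All subroutines share one weighted majority predictor (Littlestone and Warmuth, 1994). It records true *facts* of the form "$y_i=\ell$" or "$y_i\ne\ell$". A labeling that contradicts $j$ recorded facts has weight $2^{-j}$. The prediction $F_\ell$ for $I_\ell$ is defined as follows.

- If "$y_i=\ell$" is recorded, then $i\in F_\ell$.
- If "$y_i\neq\ell$" is recorded, or "$y_i=\ell'$" for some $\ell'\ne\ell$, then $i\notin F_\ell$.
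- Otherwise, $i\in F_\ell$ exactly when the labelings with $h_i=\ell$ have more than half the weight.

The sets $F_\ell$ are pairwise disjoint.

An *enclosure* of a set $Z$ of labels is a family $U=(U_z)_{z\in Z}$ with $I_z\subseteq U_z$. For any label $\ell$, put $S_\ell(U)=\bigcup_{z\in Z\setminus\{\ell\}}U_z$. We say that $U$ *exposes* $\ell$ if $I_\ell$ meets $S_\ell(U)$.

An enclosure stays valid when the predictor changes, and this is what lets us avoid restarting the search. Our aim is to build an enclosure that exposes few labels.

> **Subroutine 1: Probe$(\ell,S)$**
> 1. Query $([n]\setminus F_\ell,\ell)$. If $i$ is returned, record "$y_i=\ell$" and stop.
> 2. If $F_\ell\cap S$ is nonempty, let $i$ be its least element and query $(\{i\},\ell)$. If the answer is "none", record "$y_i\ne\ell$".

> **Subroutine 2: Survey$(Z,W,U,m)$**
> 1. In each of $m$ rounds, choose one of the label sets $Z,W$ by a fair coin. If it is nonempty, draw $\ell$ uniformly from it and run Probe$(\ell,S_\ell(U))$.
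> 2. For each label $\ell$, let $G_\ell$ be the set of indices that were in $F_\ell$ at the start of more than $m/2$ rounds.
> 3. *Flag* each $\ell\in W$ for which $F_\ell$ met $S_\ell(U)$ at the start of more than $m/2$ rounds.

> **Subroutine 3: Enclose$(Z,W,m)$**, where $m\ge|Z|$ is a power of $4$
>
> If $Z=\emptyset$, return the empty family. Otherwise repeat the following *attempt* until it returns.
> 1. Run Survey$(Z,W,\emptyset,m)$ to obtain the sets $G_\ell$.
> 2. For each $z\in Z$, query $([n]\setminus G_z,z)$. Let $Z'$ be the set of labels for which an index is returned. If $|Z'|>m/4$, the attempt fails.
> 3. Let $U'=$ Enclose$(Z',W,m/4)$.
> 4. Run Survey$(Z,W,U',m)$, and let $W'$ be the set of flagged labels.
> 5. Let $U''=$ Enclose$(Z',W',m/4)$.
> 6. Set $U_z=U'_z\cap U''_z$ for $z\in Z'$. For $z\in Z\setminus Z'$, let $U_z$ be the set $G_z$ from Step 1.
> 7. Run Survey$(Z,W,U,m)$. If at most $|W|/8$ labels are flagged, return $U$. Otherwise the attempt fails.

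By induction, the returned family is always an enclosure of $Z$. The second recursive call concentrates on the labels that the first one exposes. This resembles the boosting construction of Schapire (1990) and the repeated recursion of Karger and Stein (1996).

> **Phase 1: Label Recovery**
>
> Set $Z=\mathcal Y$. While $Z\ne\emptyset$:
> 1. Let $R=[n]\setminus\bigcup_{\ell\notin Z}I_\ell$, and let $m$ be the least power of $4$ with $m\ge|Z|$.
> 2. Let $U=$ Enclose$(Z,Z,m)$.
> 3. For each $\ell\in Z$, query $(S_\ell(U),\ell)$. If the answer is "none", output $I_\ell=R\setminus S_\ell(U)$.
> 4. Replace $Z$ by the set of labels for which an index was returned in Step 3.

Every output is correct. The answer "none" shows that $I_\ell$ avoids $S_\ell(U)$, while every other index of $R$ lies in some $I_z\subseteq U_z$ with $z\in Z\setminus\{\ell\}$.

> **Phase 2: Refinement**
>
> For each $\ell$ in turn, query label $\ell$ on the indices $i$ with $f(x_i)\ne\ell$ that have not yet been returned, until the answer is "none". At the end, give each index never returned the label $f(x_i)$.

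Phase 2 is the refining step of Balcan and Hanneke with its loops exchanged. It recovers every label, using $k$ queries plus one per mistake of $f$.

We now analyze Phase 1. For each survey round $t$, let $\pi_t$ be the probability that it records a fact, given the labels and the past. A survey of length $m$ is *sound* if its values $\pi_t$ sum to at most $m/128$. A label $\ell$ is *reliable* in a survey if $I_\ell\subseteq G_\ell$ and, when $\ell\in W$, it is flagged exactly when $U$ exposes it.

**Lemma 5.** *(i) In every survey the sets $G_\ell$ are pairwise disjoint. In a sound survey, at most $|Z|/32$ labels of $Z$ and at most $|W|/32$ labels of $W$ are unreliable.*

*(ii) With probability at least $1-\delta$, the total length $\Lambda$ of all unsound surveys satisfies $\Lambda\lesssim\ln|H|+M+L$.*

*Proof.* (i) Disjointness is inherited from the sets $F_\ell$. Call $\ell$ *quiet* in a round if Probe$(\ell,S_\ell(U))$ would record nothing. This does not depend on the oracle's choices. If $\ell$ is quiet, then $I_\ell\subseteq F_\ell$, and $F_\ell$ meets $S_\ell(U)$ exactly when $I_\ell$ does. So a label that is quiet in more than $m/2$ rounds is reliable.

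Each unreliable label of $Z$ therefore contributes at least $\frac m2\cdot\frac1{2|Z|}$ to $\sum_t\pi_t$. A sound survey has at most $|Z|/32$ of them. The same argument applies to $W$.

(ii) Each recorded fact corrects the current prediction. It is therefore new, and labelings with at least half the weight contradict it. So each fact multiplies the total weight by at most $3/4$. The best labeling contradicts at most $2M$ true facts, two for each of its mistakes. After $Q$ facts we have $2^{-2M}\le|H|(3/4)^Q$, and so $Q\le4\ln|H|+5M$.

Number the rounds of all surveys consecutively, and let $X_t$ indicate that round $t$ records a fact. The conditional mean of $2^{-X_t}$ is $1-\pi_t/2\le e^{-\pi_t/2}$. Hence $\prod_{s\le t}e^{\pi_s/2}2^{-X_s}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On that event $\sum_t\pi_t\le2(Q\ln2+L)$. Finally, $\Lambda\le128\sum_t\pi_t$. ∎

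Call a completed call to Enclose *good* if its output exposes at most $5|W|/32$ labels of $W$.

**Lemma 6.** *A completed call is good if $Z=\emptyset$ or if its last survey is sound. An attempt fails only if one of its own surveys is unsound or one of its direct recursive calls is not good.*

*Proof.* The empty family exposes nothing. If the last survey is sound, each exposed label of $W$ is flagged or unreliable, so there are at most $|W|/8+|W|/32$ of them.

Now consider an attempt whose own surveys are sound and whose recursive calls are good. The labels of $Z'$ are unreliable in Step 1, so $|Z'|\le|Z|/32$ and Step 2 does not fail. Also $|W'|\le\frac5{32}|W|+\frac1{32}|W|$.

Suppose $U$ exposes $\ell\in W$, so that $I_\ell$ meets $U_z$ for some $z\ne\ell$. There are two cases.

- If $z\notin Z'$, then $U_z=G_z$ is disjoint from $G_\ell$. So $\ell$ is unreliable in Step 1.
- If $z\in Z'$, then both $U'$ and $U''$ expose $\ell$. So either $\ell$ is unreliable in Step 4, or it is a label of $W'$ exposed by $U''$.

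The number of exposed labels of $W$ is therefore at most
$$\Big(\frac1{32}+\frac1{32}+\frac5{32}\cdot\frac6{32}\Big)|W|\le\frac3{32}|W|.$$
Step 7 then flags at most $4|W|/32$ labels, and the attempt returns. ∎

**Theorem 7.** *For every pool, every labeling of it and every oracle, with probability at least $1-\delta$ Phase 1 recovers all the labels using $O(k+\ln|H|+M+L)$ queries. It is given neither $M$ nor $\delta$.*

*Proof.* Call $m$ the *scale* of an attempt. Fix any moment of the execution, and let $A$ be the total scale of the attempts started so far. There are three kinds of attempts.

*First attempts of recursive calls.* An attempt of scale $m$ makes at most two calls, each of scale $m/4$. These attempts contribute at most $A/2$.

*Attempts that follow a failure in the same call.* By Lemma 6, a failed attempt of scale $m$ can be charged to an unsound survey. This is either one of its own surveys, of length $m$, or the last survey of a direct recursive call, of length $m/4$. A survey is charged at most once in each role. These attempts contribute at most $5\Lambda$.

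*First attempts of the calls made by Phase 1.* After a good call, $|Z|$ shrinks by a factor of at least $4$, and it never grows. So the first call and the calls that follow good calls contribute at most $4k(1+\frac14+\cdots)\le6k$. Any other call follows a call of at least the same scale whose last survey was unsound. Those contribute at most $\Lambda$.

Thus $A\le A/2+6\Lambda+6k$, which gives $A\le12(k+\Lambda)$ at every moment.

Outside its recursive calls, an attempt makes at most $7m$ queries. Phase 1 adds at most $m$ queries per call. So, on the event of Lemma 5(ii), the procedure halts after at most $96(k+\Lambda)$ queries. ∎

Next we bound the sample size needed in Phase 2.

**Lemma 8.** *Suppose we are given $f\in\mathbb C$ and $\beta\in[\epsilon,1]$ with $\mathrm{err}(f)\le\beta$. Using $n_2$ labeled examples and finitely many unlabeled ones, we can find a classifier of error at most $\mathrm{err}(h^*)+\epsilon$ with probability $1-O(\delta)$, under either of these guarantees:*

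*(i) $n_2\lesssim(v+L)\beta/\epsilon^2$, and the output is in $\mathbb C$;*

*(ii) $n_2\lesssim(d+L)\beta/\epsilon^2+d\kappa^{13}/\beta$.*

*Proof.* For (i) we use $f$ as a control variate, as in prediction-powered inference (Angelopoulos et al., 2023):
$$1-\mathrm{err}(h)=P(h(x)=f(x))+\mathbb E\big[\mathbb 1[h(x)=y]-\mathbb 1[h(x)=f(x)]\big].$$
Unlabeled data estimate the first term within $\epsilon/4$, uniformly over $\mathbb C$.

The functions in the second term vanish outside $\{y\ne f(x)\}$, a set of mass at most $\beta$. By Sauer's lemma they have pseudo-dimension $O(v)$. By Fact C in Appendix A, their empirical means have uniform error $O(\sqrt{\beta(v+L)/n_2}+L/n_2)$. This is at most $\epsilon/4$ for $n_2=\lceil C(v+L)\beta/\epsilon^2\rceil$. We return a maximizer of the estimated accuracy.

Part (ii) is proved in Appendix B. ∎

*Proof of Theorem 1(a).* We may take $\eta=\mathrm{err}(h^*)$. Both phases return the true labels, so the oracle's choices do not affect the statistical analysis.

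We have $a\le D$ and $d\le n_1\le2D/\epsilon$. By Fact A, the logarithm of the number of labelings of $2n_1$ points is at most $d\ln(4ek^2D/(\epsilon d))\lesssim D$. Fact B then gives $\mathrm{err}(f)\le\beta$ with probability at least $1-\delta$. Also $\beta\ge\epsilon$, provided $C\ge2$.

A Chernoff bound for $h^*$ gives $M\lesssim\eta n_1+L$ with probability at least $1-\delta$. Hence
$$M\lesssim\frac\eta\epsilon\sqrt{aD}+L\lesssim a\frac{\eta^2}{\epsilon^2}+D,\qquad\beta\lesssim\eta+\epsilon\sqrt{D/a}.$$
By Theorem 7, Phase 1 makes $O(k+a\eta^2/\epsilon^2+D)$ queries.

By another Chernoff bound, Phase 2 makes $O(k+\beta n_2+L)$ queries. In case (i) of Lemma 8,
$$\beta n_2\lesssim a\beta^2/\epsilon^2\lesssim a\eta^2/\epsilon^2+D,$$
which proves (2).

Case (ii) adds $O(d\kappa^{13})$ queries, for a total of $O(\Psi+d\kappa^{13})$. If $d\le\sqrt k$, then $d\kappa^{13}\lesssim k$. Otherwise $\kappa\lesssim\ln(2\min\{d,k\})$. This proves (1).

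The total failure probability is $O(\delta)$. Dividing $\delta$ by a constant changes $L$ by only a constant factor. ∎

## 4 Other Types of Queries

Balcan and Hanneke also consider sample-based equivalence queries, which return a mistake of a proposed classifier within a proposed set. They relate these to class-conditional queries up to a factor of $k$.

With equivalence queries, weighted plurality voting replaces Phase 1 at cost $O(1+\ln|H|+M)$, and Phase 2 costs one query more than the number of mistakes. Lemmas 2 and 4 still apply, because a newly inspected label contradicts any proposed label with probability at least $1/4$. In the range of Theorem 1(b), the worst-case complexity of that model is therefore $\Theta((d+L)\eta^2/\epsilon^2+d\ln\frac1\epsilon)$, up to an additive $O(d\kappa^{13})$. Up to this remainder and constant factors, the two models differ by an additive $k$.

## 5 Conclusions

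A class-conditional query concerns one label at a time, yet the number of labels enters the query complexity additively, even under arbitrary noise. For every fixed $k$, our bounds determine the worst-case agnostic query complexity up to constant factors.

One gap remains, the term $d\ln^{13}(2\min\{d,k\})$, which does not depend on $\epsilon$, $\delta$ or $\eta$. We have not optimized its exponent, and we do not determine how much of it is necessary.

## Appendix A. Useful Facts

**Fact A** (Haussler and Long, 1995). Let $N\ge d$. Take at most $N$ points, each with a list of at most $s$ labels. A class of Natarajan dimension at most $d$ induces at most $(eNs^2/d)^d$ labelings that respect the lists.

**Fact B** (Vapnik, 1998). Suppose $\mathbb C$ induces at most $\Pi$ labelings on any $2n$ points. With probability at least $1-\delta$ over $n$ examples, every $h\in\mathbb C$ satisfies $\mathrm{err}(h)\le(2M_h+C(\ln\Pi+L))/n$, where $M_h$ is its number of mistakes.

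**Fact C** (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Section 2.14.1; Bousquet, 2002). Let $\Xi$ be a family of functions bounded by $2$ in absolute value that vanish outside a set $E$. Let $P_n$ be the empirical measure of $n$ examples. Put $s=\sqrt{P_n(E)}$ and $\Gamma=\sup_{\xi\in\Xi}|P_n\xi-P\xi|$, and let $\mathcal N(u)$ be the covering number of $\Xi$ at radius $u$ in $L_2(P_n)$.

1. $\mathbb E\Gamma\lesssim n^{-1/2}\,\mathbb E\int_0^{2s}\sqrt{1+\ln\mathcal N(u)}\,du$.
2. If $\Xi$ has pseudo-dimension at most $w$, where $w\ge1$, then $\ln\mathcal N(u)\lesssim w\ln(4s/u)$ for $0<u\le2s$. Hence $\mathbb E\Gamma\lesssim\sqrt{wP(E)/n}$.
3. With probability at least $1-\delta$, $\Gamma\lesssim\mathbb E\Gamma+\sqrt{P(E)L/n}+L/n$.

## Appendix B. Natarajan Dimension Bounds

We prove Lemma 8(ii). We first fit a rough model of the label probabilities, by an iteration of the kind used by Hébert-Johnson et al. (2018). The model confines the competitive hypotheses to short lists of labels. Such lists also appear in Brukhim et al. (2022) and Cohen et al. (2025). Here their length varies with the scale of a chaining argument.

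Put $w=d\kappa$, so that $v\lesssim w$. If $L>w$, part (i) already gives the claim, so assume $L\le w$. For a small universal constant $c_0$, set
$$\tau_0=c_0\kappa^{-5/4},\qquad\rho=\tau_0^{12/5}=\Theta(\kappa^{-3}).$$

Several quantities below depend on $P$ only through its marginal on $\mathcal X$. They are expectations of known bounded functions of $(x,h(x))$, with $h\in\mathbb C$, possibly multiplied by a threshold of a known function of $x$. By Fact A, these families have pseudo-dimension bounded in terms of $d$ and $k$. Fresh unlabeled data therefore estimate them uniformly, to any desired accuracy and confidence.

In particular, we can find $B\subseteq\mathbb C$ that contains every $h$ with $P(h\ne f)\le2\beta$ and no $h$ with $P(h\ne f)>3\beta$. Since $\mathrm{err}(h^*)\le\mathrm{err}(f)\le\beta$, we have $h^*\in B$.

**Step 1: fitting the model.** For functions $\mathcal X\to\mathbb R^k$, use the inner product $\langle p,\phi\rangle=\mathbb E\sum_\ell p_\ell(x)\phi_\ell(x)$. Let $p^*(x)$ be the conditional distribution of the label, and let $e_h(x)$ be the unit vector of $h(x)$. Then $\langle p^*,e_h\rangle=1-\mathrm{err}(h)$ and $\|e_f-p^*\|^2\le2\beta$.

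We maintain a simplex-valued function $p$ with $\|p-p^*\|^2\le2\beta$, starting from $p=e_f$. Define
$$\mu(x)=\max_\ell p_\ell(x),\qquad g(x)\in\arg\max_\ell p_\ell(x),\qquad R=\{x:p_{f(x)}(x)>2/3\}.$$
Since $\|p-e_f\|^2\le8\beta$, we have $P(x\notin R)\le72\beta$. On $R$ we have $g=f$ and $\mu>2/3$.

The *tests* are the functions
$$\phi=e_h-e_g\quad\text{and}\quad\phi=e_h\mathbb 1[\mu\le r],\qquad h\in B,\ 0\le r\le2/3.$$
Each satisfies $\|\phi\|^2\le150\beta$. Put
$$\xi_\phi(x,y)=\phi_y(x)-\mathbb 1[x\in R]\,\phi_{f(x)}(x).$$
This function vanishes outside $E=\{x\notin R\text{ or }y\ne f(x)\}$, and $P(E)\le73\beta$. Moreover, $\langle p^*-p,\phi\rangle-P\xi_\phi$ depends on $P$ only through its marginal.

For either kind of test, the value of $\xi_\phi$ at a given point is determined by the bits $\mathbb 1[h(x)=y]$, $\mathbb 1[h(x)=f(x)]$ and $\mathbb 1[\mu(x)\le r]$. By Sauer's lemma, these functions have pseudo-dimension $O(w)$.

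Let $T=\lfloor300/\rho^2\rfloor+1$, and note that $\ln(T/\delta)\lesssim w$. By Fact C, a fresh batch of $O(w/(\rho^2\beta))$ labeled examples estimates every $\langle p^*-p,\phi\rangle$ within $\rho\beta$, with probability at least $1-\delta/T$.

If some estimate is at least $2\rho\beta$, replace $p$ by the pointwise Euclidean projection of $p+(\rho/150)\phi$ onto the simplex, and repeat. Projection does not increase the distance to $p^*$, so $\|p-p^*\|^2$ falls by at least
$$\frac{2\rho}{150}\,\rho\beta-\Big(\frac\rho{150}\Big)^2150\beta=\frac{\rho^2\beta}{150}.$$
Within $T$ batches we therefore reach a $p$ such that
$$\langle p^*-p,\phi\rangle\le3\rho\beta\quad\text{for every test }\phi.\tag{3}$$
This takes $O(w/(\rho^4\beta))=O(d\kappa^{13}/\beta)$ labeled examples. Fix this $p$ from now on.

Let $\mathrm{gap}(h)=\mathbb E[\mu(x)-p_{h(x)}(x)]$. Using unlabeled data, choose $V\subseteq B$ that contains every $h\in B$ with $\mathrm{gap}(h)\le3\rho\beta$ and none with $\mathrm{gap}(h)>4\rho\beta$. If $h^*\notin V$, then (3) gives
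$$\mathrm{err}(g)-\mathrm{err}(h^*)=\langle p^*,e_{h^*}-e_g\rangle\le3\rho\beta-\mathrm{gap}(h^*)<0.$$
So $V\cup\{g\}$ always contains a classifier of error at most $\mathrm{err}(h^*)$.

**Step 2: a packing bound.** Write $\xi_h=\xi_{e_h}$. This function takes values in $\{-1,0,1\}$ and vanishes outside $E$.

*Claim. Let $\tau\in[\tau_0,c_0]$. Suppose $V_0\subseteq V$ is finite and $P(\xi_h\ne\xi_{h'})>\tau\beta$ for all distinct $h,h'\in V_0$. Then $\lambda:=\ln|V_0|\lesssim d\ln(1/\tau)$.*

We adapt the sampling argument of Dudley (1978). Assume $\lambda\ge d$, and put $r=\tau^{6/5}$, so that $\rho\le r^2$. The *list* at $x$ consists of the labels with $p_\ell(x)\ge r/2$, and has at most $2/r$ members. Call $(x,y)$ *exceptional* for $h\in V$ in either of these cases.

- $\mu(x)\le r$ and $h(x)=y$. By (3), this has probability at most $72r\beta+3\rho\beta\le75r\beta$.
- $\mu(x)>r$ and $h(x)$ is not in the list. Here $\mu(x)-p_{h(x)}(x)\ge r/2$, so this has probability at most $8\rho\beta/r\le8r\beta$.

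Let $P'$ equal $P/(73\beta)$ on $E$. Put its remaining mass on a dummy point, at which every $\xi_h$ is zero and which is never exceptional. Under $P'$, any two functions indexed by $V_0$ differ with probability greater than $\tau/73$. A point is exceptional for a given $h$ with probability at most $2r$.

Draw $N=\lceil219\lambda/\tau\rceil$ points from $P'$. Some pair of these functions agrees on all the points with probability at most $\frac12e^{2\lambda}e^{-3\lambda}<\frac12$. By two applications of Markov's inequality, with probability at least $1/2$, at least half of $V_0$ has at most $8rN$ exceptional points. Fix a sample on which no pair agrees and this second event holds.

We count the vectors of values of $\xi_h$ for this half of $V_0$. There are at most $(3e/(8r))^{8rN}$ ways to choose the exceptional positions and the values there. At any other position with $\mu(x)\le r$, the value is $0$. At the remaining non-dummy positions $h$ respects the lists, so Fact A applies. Therefore
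$$\lambda-\ln2\le8rN\ln\frac{3e}{8r}+d\ln\frac{4eN}{r^2d}.$$
Since $N\le220\lambda/\tau$, the first term on the right is $O(\tau^{1/5}\ln(1/\tau))\,\lambda$. This is at most $\lambda/2$ when $c_0$ is small enough. The second term is at most $O(d\ln(1/\tau))+d\ln(\lambda/d)$, and $d\ln(\lambda/d)\le\lambda/e$. The claim follows.

**Step 3: choosing the output.** Draw
$$n=\Big\lceil\frac{C(d+L)\beta}{\epsilon^2}+\frac{w}{\tau_0^2\beta}\Big\rceil$$
fresh labeled examples. We apply Fact C to $\Xi=\{\xi_h:h\in V\cup\{g\}\}$. Put
$$\Delta=\sup_{h,h'\in\mathbb C}\big|(P_n-P)(\xi_h\ne\xi_{h'})\big|,\qquad u_0=\sqrt{8(\tau_0\beta+\Delta)}.$$
The sets $\{\xi_h\ne\xi_{h'}\}$ lie in $E$ and have VC dimension $O(w)$. Hence $\mathbb E\Delta\lesssim\sqrt{w\beta/n}\le\tau_0\beta$. It follows that $\mathbb Eu_0\lesssim\sqrt{\tau_0\beta}$. Also $\mathbb Es\lesssim\sqrt\beta$.

For $u\ge u_0$, take a maximal packing as in the claim, with $\tau=\min\{c_0,u^2/(8\beta)\}\ge\tau_0$. Together with $\xi_g$, it covers $\Xi$ with squared $L_2(P_n)$ radius at most $4(\tau\beta+\Delta)\le u^2$. So $1+\ln\mathcal N(u)\lesssim d\ln(2+\beta/u^2)$. This range contributes $O(\sqrt d\,(s+\sqrt\beta))$ to the entropy integral.

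For $u\le\min\{u_0,2s\}$, part 2 of Fact C gives $1+\ln\mathcal N(u)\lesssim w(s/u)^{2/5}$. This range contributes $O(\sqrt w\,s^{1/5}u_0^{4/5})$. By Hölder's inequality, its expectation is $O(\sqrt{w\beta}\,\tau_0^{2/5})=O(\sqrt{d\beta})$.

Thus $\mathbb E\Gamma\lesssim\sqrt{d\beta/n}$. Since $\beta\ge\epsilon$, part 3 of Fact C gives $\Gamma\le\epsilon/4$ with probability at least $1-\delta$. Finally,
$$1-\mathrm{err}(h)=P(x\in R,\ h(x)=f(x))+P\xi_h.$$
We estimate the first term within $\epsilon/4$ from unlabeled data and the second by $P_n\xi_h$. A maximizer of the sum over $V\cup\{g\}$ has error at most $\mathrm{err}(h^*)+\epsilon$. Steps 1 and 3 together use $O((d+L)\beta/\epsilon^2+d\kappa^{13}/\beta)$ labeled examples. ∎
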